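# A Short Proof of Prescribed-time Cooperative Output Regulation for Linear Heterogeneous Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorems of Zuo, Zhu, Wang and Chen on prescribed-time cooperative output regulation (PTCOR) under state feedback and measurement output feedback. Their setting is retained: linear followers, a neutrally stable leader at the root of a spanning tree, solvable regulator equations, input matrices of full row rank, and measurement matrices of full column rank. The closed-loop errors obey one linear equation in which the singular gain multiplies a block triangular matrix, and a single application of Gronwall's inequality estimates all of them. The proof only needs the eigenvalues of each diagonal block to have real parts below $-1$, so the earlier inequalities linking the observer and controller gains can be dropped. This eigenvalue condition is also shown to be necessary for the singular feedback terms to tend to zero at the prescribed time from every initial state.

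**Index Terms**—Prescribed-time control, cooperative output regulation, separation principle, output feedback.

## I. Introduction

In cooperative output regulation (COR), a group of followers must track a signal generated by a leader that only some of them can observe. The distributed feedforward method [1] combines the regulator equations [2] with an observer of the leader and achieves asymptotic tracking. Prescribed-time control [3] fixes the settling time in advance by using gains that become unbounded at that time.

The two methods were combined for linear heterogeneous multi-agent systems (MASs) by Chen, Han, Zhu and Zeng [4] and by Zuo, Zhu, Wang and Chen [5]. As reported in [5], the conditions of [4] are linear matrix inequalities. The main results of [5], its Theorems 5.1 and 5.2, give explicit conditions for PTCOR with bounded internal signals. Their proofs develop a criterion for cascaded systems, establish two observer lemmas, and estimate four Lyapunov functions. The criterion requires each subsystem to converge faster than the one it drives. According to its abstract, the later version [6] also proceeds through a cascade criterion. All comparisons and theorem numbers here refer to [5]. Related results on nonlinear interconnections and on general linear time-varying systems appear in [7] and [8], respectively.

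This paper treats the closed loop as a single linear system. Table I compares the two arguments.

**TABLE I: Comparison of the proofs**

| Item | Proof in [5] | Present proof |
|---|---|---|
| Main tool | Cascade criterion, applied three times | Gronwall's inequality, applied once |
| Observers | Two separate lemmas | Diagonal blocks of one matrix |
| Two feedback laws | Two proofs | One proof |
| Gain conditions | Coupled inequalities | One eigenvalue condition per block |

The contributions are as follows.

(1) Theorems 5.1 and 5.2 of [5] are proved in full, without using any lemma of [5]. The only estimate needed is Lemma 3.1 below.

(2) Under the assumptions of [5], the same proof gives a separation principle: the distributed observer, the local observers and the controllers may be tuned independently.

(3) Under these assumptions, the eigenvalue condition is necessary and sufficient for the singular feedback terms to tend to zero from every initial state, for any number of followers.

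The tools are classical. Lemma 3.1 is Bellman's argument for a linear system with an integrable perturbation [9, Ch. 2], written in a logarithmic time scale. Such time scales are standard in prescribed-time control [10], [11]. The error coordinates are those of [5], and reading stability from a triangular closed-loop matrix is the usual argument in asymptotic regulation [1], [2]. The converse uses a Frobenius series [12, Ch. 4]. The contribution is the observation that these tools settle the PTCOR problem directly.

Section II formulates the problem. Sections III and IV contain the complete proof. Section V gives the converse, which that proof does not use. Section VI presents an example, and Section VII concludes the paper.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\otimes$ is the Kronecker product. For a square matrix $G$ with spectrum $\lambda(G)$, put $\delta(G)=-\max\operatorname{Re}\lambda(G)$. Recall that $e^{rs}\|e^{Gs}\|$ is bounded on $s\ge0$ whenever $r<\delta(G)$. The letter $c$ denotes positive constants, independent of time, that may change from line to line. In upper bounds they are also independent of the initial state.

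## II. Problem Formulation

The followers are
$$
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_iv_0,\\
e_i&=C_ix_i+D_iu_i+F_iv_0,\\
y_i&=C_i^{\rm m}x_i+D_i^{\rm m}u_i+F_i^{\rm m}v_0,\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$
with state $x_i\in\mathbb R^{n_i}$, input $u_i$, regulated output $e_i\in\mathbb R^{p_i}$ and measurement $y_i$. The leader, labeled $0$, is
$$
\dot v_0=S_0v_0,\qquad v_0\in\mathbb R^q. \tag{2}
$$
It is neutrally stable, so $v_0$ is bounded.

Let $a_{ij}>0$ if follower $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. Define $H=[h_{ij}]\in\mathbb R^{N\times N}$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$.

Fix $T,a>0$, and put $t_f=t_0+T$ and
$$
\mu(t)=\begin{cases}1/(t_f-t),&t_0\le t<t_f,\\ a,&t\ge t_f,\end{cases}
\qquad
\kappa(t)=\max\Big\{\frac{t_f-t}{T},0\Big\}. \tag{3}
$$
The controllers are those of [5]. Each follower runs the distributed observer
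$$
\dot v_i=S_0v_i+\psi\mu\sum_{j=0}^Na_{ij}(v_j-v_i),\qquad\psi>0. \tag{4}
$$
It applies either the state feedback
$$
u_i=\bar K_ix_i+\tilde K_iv_i+\mu K_i(x_i-X_iv_i) \tag{5}
$$
or the measurement output feedback
$$
\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_iv_i+(L_i+\mu\tilde L_i)(y_i-C_i^{\rm m}\hat x_i-D_i^{\rm m}u_i-F_i^{\rm m}v_i),\\
u_i&=\bar K_i\hat x_i+\tilde K_iv_i+\mu K_i(\hat x_i-X_iv_i).
\end{aligned}\tag{6}
$$
The singular feedback terms are
$$
\begin{aligned}
\phi_1&=\mu(v_j-v_i)\quad(a_{ij}>0),&\phi_2&=\mu(x_i-X_iv_i),\\
\phi_3&=\mu(y_i-C_i^{\rm m}\hat x_i-D_i^{\rm m}u_i-F_i^{\rm m}v_i),&\phi_4&=\mu(\hat x_i-X_iv_i).
\end{aligned}\tag{7}
$$
The vector $\phi$ stacks all terms $\phi_1,\phi_2$ under (5), and all terms $\phi_1,\phi_3,\phi_4$ under (6). A *solution* is a continuous function on $[t_0,\infty)$ that satisfies the differential equations for $t\ne t_f$.

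**Definition 2.1:** The PTCOR problem is *solved* if every closed-loop initial state $\chi_0$, which includes $v_0(t_0)$, gives a unique solution with the following properties.

1. The stacked output satisfies $\|e(t)\|\le\beta(\|\chi_0\|,t-t_0)$ for a function $\beta\in\mathcal{KL}_T$ independent of $\chi_0$. This means that $\beta(\rho,\tau)$ is continuous, is of class $\mathcal K$ in $\rho$ and decreasing in $\tau$ for $\tau<T$, and is zero for $\tau\ge T$.
2. All states, inputs and outputs, and the vector $\phi$, are bounded on $[t_0,\infty)$.

The assumptions of [5] are the following.

**Assumption 2.1:** $\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+p_i$ for all $i$ and all eigenvalues $\lambda$ of $S_0$.

**Assumption 2.2:** The communication graph has a spanning tree rooted at node $0$.

**Assumption 2.3:** $\operatorname{rank}B_i=\operatorname{rank}C_i^{\rm m}=n_i$ for all $i$.

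**Remark 2.1:** Two standard facts are used, as in [5]. Under Assumption 2.2, $-H$ is Hurwitz [1]. Under Assumption 2.1, the regulator equations
$$
X_iS_0=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i \tag{8}
$$
have a solution [2, Theorem 1.9].

Throughout, $(X_i,U_i)$ is any solution of (8), the matrices $\bar K_i$ and $L_i$ are arbitrary, and $\tilde K_i=U_i-\bar K_iX_i$.

## III. Prescribed-time Stabilization of the Error System

### A. State Transformation and Error System

Define
$$
\tilde v_i=v_i-v_0,\quad \tilde x_i=\hat x_i-x_i,\quad \bar x_i=x_i-X_iv_0,\quad \tilde u_i=u_i-U_iv_0,
$$
with $\tilde v_0=0$. A symbol without the subscript $i$ denotes the stacked vector or the block diagonal matrix over $i=1,\dots,N$. Substituting in (1), (4) and (6), and using (8), gives
$$
\begin{aligned}
\dot{\tilde v}&=(I_N\otimes S_0-\psi\mu H\otimes I_q)\tilde v,\\
\dot{\tilde x}&=A\tilde x+E\tilde v-(L+\mu\tilde L)(C^{\rm m}\tilde x+F^{\rm m}\tilde v),\\
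\dot{\bar x}&=A\bar x+B\tilde u,\qquad e=C\bar x+D\tilde u,\\
\tilde u&=\bar K(\bar x+\tilde x)+\tilde K\tilde v+\mu K(\bar x+\tilde x-X\tilde v).
\end{aligned}\tag{9}
$$
Hence $z=[\tilde v^{\sf T},\tilde x^{\sf T},\bar x^{\sf T}]^{\sf T}$ satisfies
$$
\dot z=(M_0+\mu M_1)z,\qquad
M_1=\begin{bmatrix}-\psi H\otimes I_q&0&0\\-\tilde LF^{\rm m}&-\tilde LC^{\rm m}&0\\-BKX&BK&BK\end{bmatrix}, \tag{10}
$$
where $M_0$ is a constant matrix whose entries will not matter. For the state feedback (5), set $\tilde x=0$ and delete the second block row and column. In both cases $(v_0,z)$ is an invertible linear transformation of the closed-loop state.

The terms in (7) become
$$
\begin{aligned}
\phi_1&=\mu(\tilde v_j-\tilde v_i),&\phi_2&=\mu(\bar x_i-X_i\tilde v_i),\\
\phi_3&=-\mu(C_i^{\rm m}\tilde x_i+F_i^{\rm m}\tilde v_i),&\phi_4&=\mu(\bar x_i+\tilde x_i-X_i\tilde v_i).
\end{aligned}\tag{11}
$$

Since $M_1$ is block triangular, $\delta(M_1)$ equals
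$$
r^*:=\min_{1\le i\le N}\big\{\psi\,\delta(-H),\ \delta(B_iK_i),\ \delta(-\tilde L_iC_i^{\rm m})\big\}, \tag{12}
$$
where the last entry is omitted for state feedback.

### B. Convergence Estimate

**Lemma 3.1:** Let $M_0,M_1$ be constant matrices. Suppose that $r>0$ and $\|e^{M_1s}\|\le c_0e^{-rs}$ for all $s\ge0$. Then $\dot z=(M_0+\mu M_1)z$ has a unique solution for each $z(t_0)$, and
$$
\|z(t)\|\le c_0e^{c_0\|M_0\|T}\kappa^r(t)\|z(t_0)\|,\qquad t\ge t_0. \tag{13}
$$

**Proof:** On $[t_0,t_f)$ the equation is linear with continuous coefficients, so it has a unique solution there. Put $s(t)=-\ln\kappa(t)$. Then $s(t_0)=0$ and $\dot s=\mu>0$. Integrating $\frac{d}{dt}(e^{-M_1s}z)=e^{-M_1s}M_0z$ gives
$$
z(t)=e^{M_1s(t)}z(t_0)+\int_{t_0}^te^{M_1(s(t)-s(\tau))}M_0z(\tau)\,d\tau .
$$
Therefore $w=e^{rs}\|z\|=\kappa^{-r}\|z\|$ satisfies
$$
w(t)\le c_0\|z(t_0)\|+c_0\|M_0\|\int_{t_0}^tw(\tau)\,d\tau .
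$$
Since $t-t_0<T$, Gronwall's inequality yields (13) on $[t_0,t_f)$. In particular $z(t)\to0$ as $t\to t_f^-$, so the only continuous extension has $z(t_f)=0$. From then on the coefficients are constant, and $z$ stays at zero. ∎

## IV. Stability Analysis

### A. PTCOR with Independently Chosen Gains

**Theorem 4.1:** Consider (1), (2) and (4) with either feedback (5) or (6), under Assumption 2.1. If $r^*>1$, then the PTCOR problem is solved. Moreover, for each $r\in(1,r^*)$ and all $t\ge t_0$,
$$
\|z(t)\|\le c\,\kappa^r(t)\|z(t_0)\|,\qquad
\|e(t)\|+\|\tilde u(t)\|+\|\phi(t)\|\le c\,\kappa^{r-1}(t)\|z(t_0)\|. \tag{14}
$$

**Proof:** Since $r<\delta(M_1)$, Lemma 3.1 applies to (10). It gives existence, uniqueness and the first bound.

By (9) and (11), each of $e,\tilde u,\phi$ has the form $(R_0+\mu R_1)z$ with constant matrices $R_0,R_1$. Before $t_f$ we have $\mu=1/(T\kappa)$ and $\kappa\le1$, so $\|R_0+\mu R_1\|\le c/\kappa$. From $t_f$ on, $z=0$. This proves the second bound.

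As $\|z(t_0)\|\le c\|\chi_0\|$, property 1 of Definition 2.1 holds with $\beta(\rho,\tau)=c\rho\max\{1-\tau/T,0\}^{r-1}$. Every state, input and output is a constant linear combination of the bounded signals $v_0$, $z$ and $\tilde u$. Together with the bound on $\phi$, this gives property 2. ∎

### B. PTCOR with the Gains of Zuo, Zhu, Wang and Chen

The hypotheses of [5] are expressed through Lyapunov equations. Call $\rho$ a *Lyapunov rate* of $G$ if
$$
\rho=\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)},\qquad PG+G^{\sf T}P=-Q,
$$
for some positive definite $P$ and $Q$. Let $\rho_H$, $\theta_i$ and $\vartheta_i$ be Lyapunov rates of $-H$, $B_iK_i$ and $-\tilde L_iC_i^{\rm m}$, respectively.

**Theorem 4.2** ([5, Theorems 5.1 and 5.2]): Let Assumptions 2.1–2.3 hold. The state feedback (4), (5) solves the PTCOR problem if, for all $i$,
$$
\theta_i>1,\qquad\psi\rho_H\ge\theta_i+1. \tag{15}
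$$
The measurement output feedback (4), (6) solves it if, in addition,
$$
\vartheta_i\ge\theta_i+\tfrac32,\qquad\psi\rho_H\ge\vartheta_i+1,\qquad\psi\rho_H\ge\theta_i+\tfrac12\|\tilde L_iF_i^{\rm m}\|^2+1. \tag{16}
$$
Gains satisfying these conditions exist.

**Proof:** If $\rho$ is a Lyapunov rate of $G$, then $\frac{d}{ds}(\xi^{\sf T}P\xi)\le-2\rho\,\xi^{\sf T}P\xi$ along $d\xi/ds=G\xi$. Hence
$$
\|e^{Gs}\|\le ce^{-\rho s}\quad(s\ge0),\qquad\delta(G)\ge\rho. \tag{17}
$$
The entries in (12) are thus at least $\psi\rho_H$, $\theta_i$ and $\vartheta_i$. Those that are present exceed $1$ by (15) and (16), so Theorem 4.1 applies.

For existence, take
$$
K_i=-2B_i^{\sf T}(B_iB_i^{\sf T})^{-1},\qquad\tilde L_i=4\big((C_i^{\rm m})^{\sf T}C_i^{\rm m}\big)^{-1}(C_i^{\rm m})^{\sf T}.
$$
With $P=I$, these give $\theta_i=2$ and $\vartheta_i=4$. The Hurwitz matrix $-H$ has a Lyapunov rate $\rho_H>0$, and it remains to take $\psi$ large. ∎

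This completes the proof of the main results of [5].

**Remark 4.1:** Only $\psi\rho_H>1$, $\theta_i>1$ and $\vartheta_i>1$ were used. The additional margins in [5] come from estimating the coupling between subsystems by a term $\mu^2\|\cdot\|^2$. In (10), the singular couplings are off-diagonal blocks of $M_1$ and leave its eigenvalues unchanged. Also, $\dot z=(M_0+\mu M_1)z$ tends to zero at $t_f$ when $r^*>1$. The solution is therefore continuously differentiable and satisfies the equations at $t_f$ as well.

**Remark 4.2:** The two theorems of [5] state no rate, but their proofs give the exponents in (14) with $r=\theta:=\min_i\theta_i$. This value is recovered here even when $\theta=r^*$. Write $M_1=\begin{bmatrix}G_1&0\\G_2&BK\end{bmatrix}$. Under the hypotheses of Theorem 4.2, (17) gives $\delta(G_1)\ge\theta+1$ and $\|e^{BKs}\|\le ce^{-\theta s}$. The off-diagonal block of $e^{M_1s}$ then satisfies
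$$
\Big\|\int_0^se^{BK(s-\sigma)}G_2e^{G_1\sigma}d\sigma\Big\|\le ce^{-\theta s}\int_0^\infty e^{-\sigma/2}d\sigma .
$$
So $\|e^{M_1s}\|\le ce^{-\theta s}$, and the proof of Theorem 4.1 runs with $r=\theta$.

## V. Sufficient and Necessary Condition

The threshold $1$ in Theorem 4.1 cannot be lowered. This follows from a lower bound that complements Lemma 3.1.

**Lemma 5.1:** For any real square matrices $M_0,M_1$ of the same size, the equation $\dot z=(M_0+\mu M_1)z$ has a real solution on $[t_0,t_f)$ with $\|z(t)\|\ge c\,\kappa^{\delta(M_1)}(t)$.

**Proof:** Let $\lambda$ be an eigenvalue of $M_1$ with $\operatorname{Re}\lambda=-\delta(M_1)$, and let the row vector $\eta_0\ne0$ satisfy $\eta_0M_1=\lambda\eta_0$. For integers $k\ge1$, the matrix $(\lambda+k)I-M_1$ is invertible because $\operatorname{Re}\lambda$ is maximal, and its inverse has norm $O(1/k)$. Define
$$
\eta_k=\eta_{k-1}M_0\big((\lambda+k)I-M_1\big)^{-1}.
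$$
Then $\|\eta_k\|\le c^k\|\eta_0\|/k!$, so $g(h)=\sum_{k\ge0}\eta_kh^k$ is entire. Comparing coefficients shows that $\eta(h)=h^\lambda g(h)$ satisfies
$$
\frac{d\eta}{dh}=\eta\,(M_0+M_1/h),\qquad h>0 .
$$
Consequently $\eta(t_f-t)z(t)$ is constant along every solution $z$.

Since $\eta$ is a nonzero solution of a linear equation, $\eta(T)\ne0$. Choose a real $z(t_0)$ with $\eta(T)z(t_0)\ne0$. Then
$$
0<|\eta(T)z(t_0)|\le(t_f-t)^{-\delta(M_1)}\max_{0\le h\le T}\|g(h)\|\;\|z(t)\|,
$$
which is the required bound. ∎

**Theorem 5.1:** Consider (1), (2) and (4) with feedback (5) or (6), under Assumptions 2.1 and 2.2. In the case of (6), assume also that $\operatorname{rank}C_i^{\rm m}=n_i$ for all $i$. Then $\phi(t)\to0$ as $t\to t_f^-$ for every initial state if and only if $r^*>1$. If $r^*<1$, then $\phi$ is unbounded for some initial state, and the PTCOR problem is not solved.

**Proof:** Sufficiency is contained in Theorem 4.1. For the converse, write (11) as $\phi=\mu Wz$ with $W$ constant, and suppose $Wz=0$. The rows belonging to $\phi_1$ give $\tilde v=0$, by following the spanning tree from $\tilde v_0=0$. Under (6), the rows belonging to $\phi_3$ then give $\tilde x=0$. The remaining rows give $\bar x=0$.

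Thus $W$ is injective, and $\|\phi\|\ge c\mu\|z\|$. Along the solution of Lemma 5.1 we obtain $\|\phi\|\ge c\,\kappa^{r^*-1}$ on $[t_0,t_f)$. This does not tend to zero if $r^*\le1$, and it is unbounded if $r^*<1$. ∎

The case of one follower with direct access to the leader is the subject of [5, Theorem 3.1].

**Corollary 5.1:** Let $N=1$, let Assumption 2.1 hold, and use (5) with $v_1$ replaced by $v_0$. The condition $\delta(BK)>1$ is sufficient for the properties in Definition 2.1. It is necessary for $\phi_2$ to tend to zero at $t_f$ from every initial state. If $DK$ has full column rank, it is also necessary for $e$ to do so.

**Proof:** Here $z=\bar x$, $M_1=BK$ and $\phi_2=\mu\bar x$, so the proofs of Theorems 4.1 and 5.1 apply. Moreover,
$$
e=\big(DK+(C+D\bar K)/\mu\big)\phi_2 .
$$
If $DK$ has full column rank, this gives $\|e\|\ge c\|\phi_2\|$ for $t<t_f$ close to $t_f$. ∎

**Remark 5.1:** Theorem 3.1 of [5] asserts necessity without such a qualification, and in that form it fails. Take $\dot x=u$, $e=x-v_0$, $S_0=0$, $\bar K=0$ and $K=-1$. Then $e(t)=\kappa(t)e(t_0)$, while $u$ and $\phi_2$ are bounded, although $\delta(BK)=1$. This does not affect Theorem 4.2.

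## VI. Example

Take one follower $\dot x=u$, $e=x-v_0$, with $S_0=0$ and $a_{10}=1$. Then $X=1$ and $U=0$. Use (4) and (5) with $\bar K=0$ and $K=-k<0$, so that $r^*=\min\{k,\psi\}$. On $[t_0,t_f)$, direct integration gives $\tilde v=\kappa^\psi\tilde v(t_0)$ and
$$
e=\kappa^ke(t_0)+k\tilde v(t_0)\cdot
\begin{cases}\dfrac{\kappa^\psi-\kappa^k}{k-\psi},&k\ne\psi,\\[2mm]\kappa^k\ln(1/\kappa),&k=\psi.\end{cases}
$$
Condition (15) reads $k>1$ and $\psi\ge k+1$, whereas Theorem 4.1 needs only $k>1$ and $\psi>1$. For instance, $(k,\psi)=(3,2)$ solves the PTCOR problem with an observer slower than the controller.

At $r^*=1$, both outcomes occur. For $(k,\psi)=(1,2)$, all signals are bounded and the problem is solved. For $(k,\psi)=(1,1)$ and $\tilde v(t_0)\ne0$, the term $\phi_2=\mu(e-\tilde v)$ grows like $\ln(1/\kappa)$.

## VII. Conclusion

The PTCOR theorems of [5] follow from one Gronwall estimate for the complete error system. Under their assumptions, the observer and controller gains may be chosen independently, subject to $r^*>1$. This condition is exactly what makes the singular feedback terms tend to zero at the prescribed time from every initial state. The argument relies on linear dynamics, a fixed graph and a gain $\mu$ common to all agents.
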